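# Sharp Overparameterization for Shallow Neural Networks on Ill-Conditioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that gradient descent fits a training set ask for a width that grows as the data become ill conditioned. For smooth shallow networks with both layers trained, Song, Ramezani-Kebrya, Pethick, Eftekhari and Cevher give a width proportional to $\sigma^{-3}$, where $\sigma$ is the least singular value of a Khatri–Rao power of the data. Their bound becomes $\sigma^{-10/3}$ if nothing is assumed about the trajectory. We show that the optimal exponent is $3/2$. Width $\tilde O(n\sigma^{-3/2})$ suffices for linear convergence on $n$ points. Conversely, we construct $204$ points and a perturbation of $\tanh$, with uniformly bounded first and second derivatives, for which gradient descent at width $\tilde\Omega(\sigma^{-3/2})$ converges to a spurious local minimum with probability tending to one. The same network reaches zero loss if its first layer is frozen.

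## 1 Introduction

A sufficiently wide network trained by gradient descent fits its training data. The known sufficient widths depend on the sample size $n$ and on how close the inputs are to a degenerate configuration. Song et al. [1] measure the latter by
$$\sigma=\sigma_{\min}(X^{*t}),$$
where $X^{*t}$ has columns $x_i^{\otimes t}$. Their subquadratic bound is obtained by substituting $\sigma\simeq1$, as is appropriate for random inputs. A few nearby inputs already make $\sigma$ small, and the power of $1/\sigma$ then dominates the bound.

This leads to the question: *how much width does ill conditioning really cost?* Two observations suggest different answers.

- Whenever $\sigma>0$ and the $t$-th Hermite coefficient of the activation is nonzero, $n$ neurons can interpolate any labels. The dependence on $\sigma$ could be an artifact of the proofs.
- The usual proofs need width $\sigma^{-2}$ twice: to make the feature matrix nonsingular at initialization, and to keep it so during training. The exponent $2$ could be a true barrier.

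We prove that the answer is $\sigma^{-3/2}$, up to logarithms, in the worst case over activations with bounded first and second derivatives.

### 1.1 Summary of contributions

- We show that the feature matrix stays nonsingular when neurons move a root-mean-square distance of order $\sqrt\sigma$. Weyl's inequality allows only $\sigma$. This gives convergence at width $\tilde O(n\sigma^{-1}+n^{3/4}\sigma^{-3/2})$, with no assumption on the iterates (Theorem 1).
- We prove a matching lower bound with constant sample size and dimension (Theorem 2). Hence no smaller exponent is possible, whatever dependence on these two quantities is allowed. The lower bound concerns the limit of gradient descent, so it applies to every method of proof.

### 1.2 Further related work

**Table 1.** Dependence of the width on $\sigma$, up to logarithms.

| Trained layers | Activation | Statement | Width | Reference |
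|---|---|---|---|---|
| first | smooth | sufficient | $\sigma^{-4}$ | [2] |
| both | ReLU | sufficient | $\sigma^{-4}$ | [3] |
| both | smooth | sufficient | $\sigma^{-10/3}$ | [1, Appendix E] |
| both | smooth | sufficient if the output layer stays bounded | $\sigma^{-3}$ | [1, Theorem 3] |
| both | smooth | sufficient, and necessary in the worst case | $\sigma^{-3/2}$ | this paper |

The bound in [3] is stated through the least eigenvalue $\lambda$ of the feature covariance, and we have converted it using $\lambda\gtrsim\sigma^2$. The path-length argument of Oymak and Soltanolkotabi [4], combined with the output-layer analysis used in [1, 3, 5], can reach the exponent $2$. We use both ideas. To go below $2$ we measure features in $L^1$ and apply an interpolation inequality of Landau–Kolmogorov type.

Spurious local minima are known to arise from locally affine activations [6], and to exist in wide sigmoid networks [7]. For ReLU, gradient methods are known to fail on univariate data with zero initial biases [8], and at every width under small initialization [9]. The mechanism of Boursier and Flammarion [9] is the closest to ours: an early phase gathers the neurons in positions from which the remaining labels cannot be fitted. Our example has a smooth activation and hidden weights of unit variance, and it fails up to the width at which convergence becomes guaranteed. To show that no neuron is left behind, we adapt the two-trajectory argument of Jin et al. [10].

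**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The $a$-th coordinate of $w$ is $w[a]$, and $\sigma_{\min}(A)=\min_{\|u\|=1}\|Au\|$. The width is $m\ge3$, and $L=\log m$. The symbols $c,C,\lesssim,\asymp,O$ involve only constants, while $\tilde O,\tilde\Omega$ also hide logarithms.

## 2 Problem, definitions, and assumptions

Let $X$ have columns $x_1,\dots,x_n\in\mathbb R^d$, and let $y\in\mathbb R^n$. The network has parameters $\Theta=(W,v)$ and neurons $\theta_j=(v_j,w_j)$, where $w_j$ is the $j$-th row of $W$. Its outputs, loss and training rule are
$$\Phi_i(\Theta)=\sum_{j=1}^m v_j\phi(w_j\cdot x_i),\qquad h(\Theta)=\|\Phi(\Theta)-y\|^2,\qquad \Theta_{k+1}=\Theta_k-\eta\nabla h(\Theta_k).$$
Let $c_t=\mathbb E[\phi(G)\mathrm{He}_t(G)]$, where $G\sim\mathcal N(0,1)$ and $\mathrm{He}_t$ is the monic Hermite polynomial.

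**Assumption 1.** For a constant $M\ge1$ and an integer $t\ge1$:

- $\phi$ is twice differentiable, $\phi(0)=0$, $|\phi'|\le M$, $|\phi''|\le M$, and $|c_t|\ge1/M$.
- $\|x_i\|=1$, $\|y\|\le1$, and $\sigma=\sigma_{\min}(X^{*t})>0$.

Note that $\sigma\le1$.

**Initialization.** We draw $w_j^0\sim\mathcal N(0,I_d)$ and $v_j^0\sim\mathcal N(0,\omega^2)$ independently, with any $0\le\omega\le M/\sqrt m$. This includes the choice $\omega_1=1$, $\omega_2=1/\sqrt{dm}$ from [1].

## 3 A sufficient width

Constants in this section depend only on $M$ and $t$. The main step is to enlarge the ball on which the features are nonsingular.

**Lemma 1 (Robust nonsingularity).** Suppose that Assumption 1 holds and $m\ge CL^{t+4}n/\sigma$. With probability at least $1-2/m$,
$$\sigma_{\min}(\phi(WX))\ge\mu:=\frac{c\sqrt m\,\sigma}{L^{t/2}}\qquad\text{whenever}\qquad\|W-W_0\|_F^2\le\rho^2:=\frac{c\,m\sigma}{\sqrt n\,L^{(t+1)/2}}.$$

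The proof is in Appendix A. The idea is that a function of size $\sigma$ with bounded curvature has slope about $\sqrt\sigma$ at most. Its argument must therefore move about $\sqrt\sigma$ to make it vanish.

**Theorem 1 (Sufficient width).** Suppose that Assumption 1 holds, $0<\eta\le c/(mn)$, and
$$m\ge CL^{t+4}\left(\frac n\sigma+\frac{n^{3/4}}{\sigma^{3/2}}\right).$$
With probability at least $1-4/m$, gradient descent converges to a global minimum, and
$$h(\Theta_k)\le(1-2\eta\mu^2)^k\,h(\Theta_0).$$

*Proof.* Write $h_k=h(\Theta_k)$. Except with probability $1/m$, we have $\|v^0\|\le2M$ and $\|W_0x_i\|^2\le2m$ for all $i$. Given such a $W_0$, each output is a centered Gaussian of variance $O(1)$. So $h_0\lesssim nL$, except with a further probability $1/m$. We work on these events and that of Lemma 1. The width condition gives $2\sqrt{h_0}/\mu\le\rho/2$.

Since $\rho\le\sqrt m$, we have $\|\nabla\Phi_i\|,\|\nabla^2\Phi_i\|\lesssim\sqrt m$ on the ball of radius $\rho$ around $\Theta_0$. Suppose that $\|\Theta_k-\Theta_0\|\le\rho/2$ and $h_k\le h_0$. The next step has length $O(\eta\sqrt{mnh_0})\le\sqrt{h_0}/\mu$, so it stays in this ball. Along the step the residual has norm at most $2\sqrt{h_0}$, and hence $\|\nabla^2h\|\lesssim mn$. Therefore
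$$h_{k+1}\le h_k-\tfrac\eta2\|\nabla h(\Theta_k)\|^2,\qquad\|\nabla h(\Theta_k)\|\ge\|\nabla_vh(\Theta_k)\|\ge2\mu\sqrt{h_k}.$$
These inequalities give the stated rate, as well as
$$\|\Theta_{k+1}-\Theta_k\|\le\tfrac2\mu\big(\sqrt{h_k}-\sqrt{h_{k+1}}\big).$$
The path length is thus at most $2\sqrt{h_0}/\mu\le\rho/2$. This closes the induction and proves convergence. ∎

## 4 A matching lower bound

The example combines two tasks. The first is an XOR on a tiny square, to which a neuron contributes only if the activation bends across the square. The second is an easier task on nearly antipodal pairs. Fitting the pairs moves every neuron to a place where the activation is affine across the square.

In this section and Appendices B–D, constants are absolute and $m$ is sufficiently large in terms of $M$. We fix
$$\ell=(mL^4)^{-1/3},\qquad\epsilon=L^{-6},\qquad0<\delta\le\ell L^{-6},\qquad0<\eta\le c/m.\tag{1}$$

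### 4.1 Activation, data, and labels

**Activation.** Fix an even $C^\infty$ probability density $\varrho$, supported in $[-\frac1{20},\frac1{20}]$, that equals its maximum $\kappa/2$ on $[-\frac1{40},\frac1{40}]$. Given a function $F$, form $\mathcal IF$ by interpolating $F$ linearly between the knots $\ell\mathbb Z$ and then convolving with $\ell^{-1}\varrho(\cdot/\ell)$. This operation preserves parity.

Let $\phi_0(z)$ be either $\tanh z$ or $z+\tanh z$. Put
$$\mathcal A=10\mathbb Z+\{-1,1\},\qquad b(z)=\min\Big\{\frac{|z|}{\sqrt\ell},\ 1-\frac{e^{-z^2}}{100}\Big\},$$
$$F(z)=\phi_0(z)+\ell^2\big(b(z)-\epsilon\operatorname{dist}(z/\ell,\mathcal A)\big),\qquad\phi=\mathcal IF-(\mathcal IF)(0).$$
The slope of the interpolant jumps by $O(\ell)$ at each knot. Hence $\phi$ is $C^\infty$, and
$$|\phi-\phi_0|\lesssim\ell^2,\qquad|\phi'-\phi_0'|\lesssim\ell,\qquad|\phi^{(k)}|\lesssim\ell^{2-k}\quad(k=2,3,4).\tag{2}$$
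Moreover, $\phi''(z)=0$ whenever $\operatorname{dist}(z/\ell,\mathbb Z)\ge\frac1{20}$.

Let $\chi=-\varrho*\operatorname{dist}(\cdot,\mathcal A)$. This function is periodic, $|\chi''|\le\kappa$, and $\chi''=\kappa$ within distance $\frac1{40}$ of $5\mathbb Z$. Its derivative vanishes exactly on $\mathcal A\cup5\mathbb Z$, and elsewhere points toward the nearest element of $\mathcal A$. Since $|\chi'|\le\kappa\operatorname{dist}(\cdot,\mathcal A)$, we obtain:

**(P)** For $0\le\tau\le1/\kappa$, the map $\xi\mapsto\xi+\tau\chi'(\xi)$ decreases $\operatorname{dist}(\xi,\mathcal A)$ by $\tau|\chi'(\xi)|$. It does not decrease $\min\{1,\operatorname{dist}(\xi,5\mathbb Z)\}$.

**Data and labels.** Let $d=103$ and $x_*=(3e_1+4e_2)/5$. For $1\le a\le100$ and $s,s'\in\{-1,1\}$, take
$$x_a^\pm=\pm\sqrt{1-\delta^4}\,e_a+\delta^2e_{101}\quad\text{with label }\tfrac1{20},$$
$$x_{ss'}=\sqrt{1-2\delta^2}\,x_*+\delta(se_{102}+s'e_{103})\quad\text{with label }\tfrac{ss'}{\sqrt8}.$$
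These are $n=204$ unit vectors, and $\|y\|=1$.

The *XOR direction* is the unit vector of $\mathbb R^n$ with entries $ss'/2$ on the square and zero elsewhere. The labels have component $1/\sqrt2$ in this direction. The feature vector $\phi(X^\top w)$ has component
$$g(w)=\frac12\sum_{s,s'}ss'\phi(w\cdot x_{ss'})=\frac{\delta^2}2\,w[102]\,w[103]\iint_{[-1,1]^2}\phi''(w\cdot x_{ss'})\,ds\,ds'.\tag{3}$$

**Definition 1 (Blind neuron).** A neuron $(v,w)$ is *blind* if $g$ vanishes in a neighborhood of $w$.

### 4.2 Main results for the example

**Lemma 2 (Conditioning).** The example satisfies Assumption 1 with $t=3$ and every $M\ge M_0$, where $M_0$ is absolute. Moreover, $\sigma\asymp\delta^2$ and $\min h=0$.

The next lemma reduces training to scalar recursions for $\xi_{ja}^k=w_j^k[a]/\ell$. Put $S_j=\sum_{a\le100}b(w_j^0[a])$.

**Lemma 3 (Reduced dynamics).** There are a set $\mathcal R$ of initializations of probability $1-O(m^{-1/6})$, an integer $K$, and deterministic numbers $0\le\tau_k\lesssim L^2\ell^4$ with $\sum_{k<K}\tau_k\asymp L^2$, for which the following holds.

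Call step $k$ *quiet* if $k<K$ or if every neuron of $\Theta_k$ is blind. Let $\Theta_0\in\mathcal R$. Then $\|w_j^0\|\le3\sqrt L$ and $93\le S_j\le100$ for all $j$. If steps $0,\dots,k$ are quiet, then for all $j$, $a\le100$ and $i\le k$,
$$\xi_{ja}^{i+1}=\xi_{ja}^i+S_j\tau_i\chi'(\xi_{ja}^i)+O(\beta_i),\qquad\|w_j^{i+1}-w_j^0\|\le50\ell,\tag{4}$$
where $\beta_i\ge0$ and $\sum_{i\le k}\beta_i\lesssim1/L$. If all steps are quiet, the iterates converge, and the limiting residual lies in the XOR direction.

A single neuron that lingers near an unstable point of (4) could spoil the example. The errors in (4) are too large to exclude this directly, so it needs a separate argument. Let $K_1<K$ be the first index with $100\kappa\sum_{i<K_1}\tau_i\ge1.1L$.

**Lemma 4 (No neuron lingers).** The probability that $\Theta_0\in\mathcal R$ and that, for some $j$, $a\in\{1,2\}$ and $p\in5\mathbb Z$,
$$|\xi_{ja}^i-p|\le\tfrac1{40}\quad\text{for all }i\le K_1,\tag{5}$$
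is $O(\sqrt L\,m^{-0.023})$.

The three lemmas are proved in Appendices B, C and D.

**Theorem 2 (Necessary width).** Let $\delta$ and $\eta$ satisfy (1). With probability at least $1-m^{-1/50}$, gradient descent on the example converges to a local minimum of loss $1/2$, although $\min h=0$. For $\delta=\ell L^{-6}$, the width is
$$m\asymp\frac{\sigma^{-3/2}}{\log^{22}(1/\sigma)}.$$

*Proof.* Assume that $\Theta_0\in\mathcal R$ and that (5) never occurs. Fix $j$ and $a\in\{1,2\}$, and write $\xi^i=\xi_{ja}^i$.

The increments in (4) are $o(1)$, so some $i\le K_1$ has $\operatorname{dist}(\xi^i,5\mathbb Z)>\frac1{40}$. By (P) and (4), $\operatorname{dist}(\xi^i,5\mathbb Z)\ge\frac1{50}$ for $K_1\le i\le K$. Since $\operatorname{dist}(\cdot,\mathcal A)\le4$, they also give
$$\sum_{i<K}S_j\tau_i|\chi'(\xi^i)|\le4+o(1).$$
But $\sum_{K_1\le i<K}\tau_i\to\infty$, and $|\chi'|\ge c$ at distance at least $\frac1{50}$ from $\mathcal A\cup5\mathbb Z$. Hence $\operatorname{dist}(\xi^i,\mathcal A)\le\frac1{50}$ for some $i<K$. Applying (P) again, we get
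$$\operatorname{dist}(\xi_{ja}^k,\mathcal A)\le\tfrac1{20}\qquad(j\le m,\ a=1,2)\tag{6}$$
for each $k\ge K$ such that all earlier steps are quiet.

We claim that (6) makes every neuron blind. Let $p_1,p_2\in\mathcal A$ be the points nearest to $\xi_{j1}^k,\xi_{j2}^k$. Then
$$3p_1+4p_2\equiv\pm3\pm4\not\equiv0\pmod5.$$
So $w_j^k\cdot x_*/\ell$ has distance at least $\frac15-\frac7{100}=0.13$ from $\mathbb Z$. Throughout the square, $|w_j^k\cdot(x_{ss'}-x_*)|\lesssim\delta\sqrt L=o(\ell)$. The integrand in (3) therefore vanishes for all $w$ near $w_j^k$, which proves the claim.

By induction, every step is quiet. The iterates converge to a point $\Theta_\infty$ that also satisfies (6), so its neurons are blind. Near $\Theta_\infty$, the XOR component of $y-\Phi$ is identically $1/\sqrt2$, and thus $h\ge1/2$. At $\Theta_\infty$ the other components vanish, so $h(\Theta_\infty)=1/2$.

Finally, $\delta=\ell L^{-6}$ gives $\sigma\asymp m^{-2/3}L^{-44/3}$ by Lemma 2. ∎

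**Remark 1 (Scope).** The activation depends on $m$, but the constants in Assumption 1 do not. Theorem 2 therefore rules out a smaller exponent for guarantees that are uniform over this class. It does not give a lower bound for $\tanh$ itself.

With $\phi_0(z)=z+\tanh z$, we have $z\phi'(z)/\phi(z)\in[\frac13,3]$, so the scaling hypothesis in [1, Theorem 3] holds with $r_1=3$ and $r_2=\frac13$. Two other conditions used in [1] are absent from both of our theorems and fail in the example. One is that the output layer stays bounded along the trajectory. The other is that $|c_0|$ is large, which is used there to simplify the final bound.

### 4.3 Order analysis

The two theorems meet because they balance the same two lengths. Informally, fitting a unit label with $m$ features of size $\sigma$ moves each neuron by about $1/(m\sigma)$. Bounded curvature lets a feature of size $\sigma$ disappear over a distance $\sqrt\sigma$, and no faster. These lengths agree at $m=\sigma^{-3/2}$.

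**Comment on training both layers.** For $\delta=\ell L^{-6}$, the example satisfies the width condition of Lemma 1. With high probability, $\phi(W_0X)$ then has rank $n$. Gradient descent on the output layer alone reaches zero loss, and so does gradient descent on the linearized network of [11]. Training both layers ends at loss $1/2$, even though every hidden weight vector moves by only $o(m^{-1/3})$.

## 5 Conclusions and future work

For shallow networks whose activation has two bounded derivatives, the worst-case width needed by gradient descent scales as $\sigma^{-3/2}$, up to logarithms. The example is asymptotic, and we have not optimized its constants or logarithmic factors. We leave open the exponent for a fixed analytic activation, and the optimal joint dependence on $n$ and $\sigma$.

## A Proof of Lemma 1

We use four standard inequalities, with $p\ge2$.

- *Hypercontractivity* [12, Theorem 5.10]. A Gaussian polynomial $H$ of degree $t$ satisfies $\|H\|_p\le p^{t/2}\|H\|_2$.
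- *Matrix Chernoff* [13, Theorem 1.1]. If $A_1,\dots,A_m$ are independent $n\times n$ matrices with $0\preceq A_j\preceq RI$ and $\mathbb EA_j=I$, then $\Pr(\|\sum A_j\|\ge em)\le ne^{-m/R}$.
- *Symmetrization and contraction* [14, Lemma 6.3 and Theorem 4.12]. For i.i.d. $w_j$, independent random signs $\varepsilon_j$, and a class of functions $f$,
$$\Big\|\sup_f\Big|\sum_j\big(|f(w_j)|-\mathbb E|f|\big)\Big|\Big\|_p\le4\Big\|\sup_f\Big|\sum_j\varepsilon_jf(w_j)\Big|\Big\|_p.$$
- *Rosenthal's inequality* [15]. For independent symmetric $Y_j$,
$$\Big\|\sum Y_j\Big\|_p\le Cp\Big[\Big(\sum\mathbb EY_j^2\Big)^{1/2}+\Big(\sum\mathbb E|Y_j|^p\Big)^{1/p}\Big].$$

Let $w\sim\mathcal N(0,I_d)$, $\varphi(w)=\phi(X^\top w)$, $g_u=\langle u,\varphi\rangle$ and $N=M\sqrt n$. Take $p=L$, which is at least $4$ by the width condition, and let $p'$ be its conjugate. The $L^p$ norm of $\|\varphi(w)\|$ is at most $N\sqrt p$. For unit $u$, we have $\|g_u\|_2\le N$ and $\|\nabla^2g_u\|\le N$.

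**Step 1: an $L^1$ bound.** For unit $u$, put $H=\frac{c_t}{t!}\sum_iu_i\mathrm{He}_t(w\cdot x_i)$. Hermite orthogonality gives
$$\mathbb E[g_uH]=\|H\|_2^2=\frac{c_t^2}{t!}\|X^{*t}u\|^2.$$
By Hölder's inequality and hypercontractivity, $\|g_u\|_{p'}\gtrsim\sigma L^{-t/2}$. In particular, $\|g_u\|_{p'}\ge N/m$.

Put $z=\|g_u\|_1/N\le1$. Interpolation between $L^1$ and $L^2$ gives $\|g_u\|_{p'}/N\le z^{1-2/p}\le\sqrt z$. Thus $z\ge m^{-2}$ and $z^{-2/p}\le e^4$. We conclude that
$$\|g_u\|_{p'}\le e^4\|g_u\|_1,\qquad\|g_u\|_1\ge s:=c\sigma L^{-t/2}.\tag{7}$$

**Step 2: small features have small gradients.** Let $z_i=w\cdot x_i$. Gaussian integration by parts, Hölder's inequality and (7) give
$$\mathbb E\|\nabla g_u\|^2=\mathbb E\Big[g_u\sum_iu_i\big(z_i\phi'(z_i)-\phi''(z_i)\big)\Big]\lesssim N\sqrt L\,\|g_u\|_1.$$
Apply matrix Chernoff to $\nabla\varphi(w_j^0)\nabla\varphi(w_j^0)^\top+NsI$, conjugated by the inverse square root of its mean. We may take $R=2N/s$. Except with probability $ne^{-ms/(2N)}\le1/m$, every unit $u$ satisfies
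$$\frac1m\sum_j\|\nabla g_u(w_j^0)\|^2\le e\big(\mathbb E\|\nabla g_u\|^2+Ns\big)\lesssim N\sqrt L\,\|g_u\|_1.\tag{8}$$

**Step 3: sampling the $L^1$ norm.** Let $\mathcal K=\{u:\|g_u\|_1\le1\}$ and $Z=\sum_j\varepsilon_j\varphi(w_j^0)$. Let $\Sigma=\mathbb E\varphi\varphi^\top$ and $Q=(\Sigma+sI)^{-1}$. For $u\in\mathcal K$, (7) gives $\|u\|\le1/s$ and
$$\langle u,Z\rangle=\mathbb E_w\big[g_u(w)\langle\varphi(w),QZ\rangle\big]+s\langle u,QZ\rangle\le e^4\|\langle\varphi(w),QZ\rangle\|_{L^p(w)}+\|\langle G,QZ\rangle\|_{L^p(G)},$$
where $G\sim\mathcal N(0,I_n)$ is independent of $Z$.

We have $Q\Sigma Q\preceq I/s$, $\|Q\|\le1/s$ and $m^{1/p}=e$. For a fixed vector $a$, Rosenthal's inequality therefore gives
$$\|\langle a,QZ\rangle\|_p\lesssim p\|a\|\big(\sqrt{m/s}+N\sqrt p/s\big).$$
Integrate this over $a=\varphi(w)$ and $a=G$, and apply symmetrization and contraction:
$$\Big\|\sup_{u\in\mathcal K}\Big|\sum_j|g_u(w_j^0)|-m\|g_u\|_1\Big|\Big\|_p\lesssim L^2\big(N\sqrt{m/s}+N^2/s\big).$$
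The width condition makes the left side at most $m/(2e)$. By Markov's inequality and homogeneity, except with probability $e^{-p}=1/m$,
$$\frac1m\sum_j|g_u(w_j^0)|\ge\frac12\|g_u\|_1\qquad\text{for all }u.\tag{9}$$

**Step 4: moving the neurons.** Let $r^2=\|W-W_0\|_F^2/m\le c's/(N\sqrt L)$, with $c'$ small. For unit $u$, Taylor's theorem, (8) and (9) give
$$\frac1m\sum_j|g_u(w_j)|\ge\frac12\|g_u\|_1-Cr\big(N\sqrt L\,\|g_u\|_1\big)^{1/2}-\frac{Nr^2}2\ge\frac14\|g_u\|_1.$$
By Cauchy–Schwarz, $\|\phi(WX)u\|\ge\sqrt m\,s/4$. ∎

## B Proof of Lemma 2

The derivative bounds follow from (2). We have $c_3(\phi_0)=\mathbb E[\phi_0'(G)(G^2-1)]<0$, since $\phi_0'$ is strictly decreasing in $|G|$. Also $c_3(\phi)=c_3(\phi_0)+O(\ell^2)$.

For a vector $z\in\mathbb R^{204}$ indexed by the data, we use the following orthonormal coordinates.

- Block 1: $(z_a^+-z_a^-)/\sqrt2$ for $a\le100$, and $\frac12\sum z_{ss'}$.
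- Block 2: $\frac12\sum sz_{ss'}$ and $\frac12\sum s'z_{ss'}$.
- Block 3: $(z_a^++z_a^-)/\sqrt2$ for $a\le100$.
- XOR: $\frac12\sum ss'z_{ss'}$.

Identify the symmetric tensor $X^{*3}z$ with the cubic form $\sum_iz_i(w\cdot x_i)^3$, and write $w_*=w\cdot x_*$. Up to nonzero constant factors and relative errors $O(\delta^2)$, the new basis vectors map to
$$w[a]^3,\ \ w_*^3;\qquad\delta w_*^2w[102],\ \ \delta w_*^2w[103];\qquad\delta^2w[a]^2w[101];\qquad\delta^2w_*w[102]w[103].$$
Without the powers of $\delta$, these are $204$ fixed, linearly independent forms. Hence $\sigma\asymp\delta^2$.

By the Hermite identity in Appendix A, $\langle u,\phi(X^\top w)\rangle$ is not identically zero for any $u\ne0$. The vectors $\phi(X^\top w)$ therefore span $\mathbb R^n$, so $n$ neurons can interpolate $y$. ∎

## C Proof of Lemma 3

### C.1 Estimating the features

In the coordinates of Appendix B, write
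$$\phi(X^\top w)=(\Lambda\psi(w),\,g(w)),$$
where the diagonal matrix $\Lambda$ equals $1$, $\delta$ and $\sqrt2\ell^2$ on blocks 1, 2 and 3. Define
$$\bar\psi(w)=\Big(\big(\sqrt2\phi_0(w[a])\big)_a,\ 2\phi_0(w_*);\ \ 2\phi_0'(w_*)\big(w[102],w[103]\big);\ \ \big(b(w[a])\big)_a\Big),$$
$$\psi^\circ(w)=\Big(0;\ 0;\ \big(\epsilon\chi(w[a]/\ell)\big)_a\Big).$$
Let $\mathcal D=\{\|w\|\le4\sqrt L\}$ and $[f]=\sup_{\mathcal D}(\ell\|\nabla f\|+\ell^2\|\nabla^2f\|)$. On $\mathcal D$,
$$\|\psi-\bar\psi\|\lesssim\epsilon,\qquad[\psi-\psi^\circ]\lesssim\sqrt\ell,\qquad|g|+[g]\lesssim\delta^2L\le\ell^2L^{-11}.\tag{10}$$
In particular, $\|\psi\|\lesssim\sqrt L$ and $[\psi]\lesssim\epsilon$.

We verify (10) block by block. The bounds for block 1 and for $g$ follow from (2) and (3). The first coordinate of block 2 is
$$\tfrac12w[102]\sum_{s'}\int_{-1}^1\phi'(w\cdot x_{ss'})\,ds.$$
By (2), its error and its seminorm are $O(\ell L)$. The second coordinate is symmetric.

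In block 3, replace $x_a^\pm$ by $\pm e_a$. This changes the value and gradient by $O(\delta^2\sqrt L/\ell^2)$, and the Hessian by $O(\delta^2\sqrt L/\ell^3)$. The odd part of $\phi$ then cancels, leaving
$$(\mathcal Ib)(w[a])+\epsilon\chi(w[a]/\ell)-(\mathcal Ib)(0)-\epsilon\chi(0).$$
Since $b$ is $\ell^{-1/2}$-Lipschitz, $|\mathcal Ib-b|+[\mathcal Ib]\lesssim\sqrt\ell$. Together with $b(0)=0$, this proves (10).

Let $\Gamma=\mathbb E\bar\psi\bar\psi^\top$ for standard Gaussian $w$. This matrix is block diagonal: block 1 is odd, block 3 is even, and block 2 has centered factors independent of both.

Its eigenvalues lie in $[c,C]$. Indeed, blocks 1 and 2 consist of fixed, linearly independent functions. For block 1, independence follows by applying $\partial_1\partial_2$. Block 3 of $\Gamma$ is $(\mathbb Eb)^2\mathbf1\mathbf1^\top+\operatorname{Var}(b)I$, and $\operatorname{Var}(b)$ has a positive limit. Let $\gamma\asymp1$ be its eigenvalue on $\mathbf1$.

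Let $\mathcal R$ be the set of initializations such that, for all $j$,
$$\|w_j^0\|\le3\sqrt L,\qquad|v_j^0|\le\frac L{\sqrt m},\qquad S_j\ge93,\qquad\Big\|\frac1m\sum_l\bar\psi(w_l^0)\bar\psi(w_l^0)^\top-\Gamma\Big\|\le L^{-4}.\tag{11}$$
If $S_j<93$, at least seven coordinates of $w_j^0$ lie in $[-\sqrt\ell,\sqrt\ell]$. This happens for some $j$ with probability $O(m\ell^{7/2})=O(m^{-1/6})$. Gaussian tails and Chebyshev's inequality give smaller failure probabilities for the other conditions.

### C.2 The reference trajectory

Write $y-\Phi(\Theta_k)=(\Lambda q_k,r_k)$. Then
$$q_k=\bar q_0-\sum_jv_j^k\psi(w_j^k),\qquad\bar q_0=\Big(0;\,0;\,\frac{\mathbf1}{20\ell^2}\Big).$$
Gradient descent takes the form
$$\theta_j^{k+1}=\theta_j^k+\nabla_{(v,w)}\big(vP_k(w)\big)\big|_{\theta_j^k},\qquad P_k=\langle\alpha_k,\psi\rangle+2\eta r_kg,\qquad\alpha_k=2\eta\Lambda^2q_k.$$
At a quiet step $k\ge K$ the term containing $g$ has no effect, and we omit it from $P_k$.

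Define $T=I-2\eta m\Gamma\Lambda^2$ and
$$\zeta=4\gamma\eta m\ell^4,\qquad V=\frac1{20\gamma m\ell^2}\asymp\ell L^4,\qquad A_k=V\big(1-(1-\zeta)^k\big),\qquad\dot A_k=A_{k+1}-A_k.$$
The reference coefficients are $\bar\alpha_k=2\eta\Lambda^2T^k\bar q_0=(0;0;\dot A_k\mathbf1)$. Set
$$\tau_k=\epsilon A_k\dot A_k/\ell^2,\qquad K=\lceil1/\zeta\rceil.$$
The stated bounds on $\tau_k$ follow from $\epsilon V^2/\ell^2\asymp L^2$ and $\zeta\lesssim\ell^4$. Also $\eta K\asymp V/\ell^2$.

On each block, $\Lambda$ is scalar and $0\preceq T\preceq I$. Summing a geometric series on each block gives, uniformly in $\delta$ and $\eta$,
$$\sum_{i\ge0}\|2\eta m\Lambda^2T^i\|\lesssim1.\tag{12}$$

### C.3 Induction

Let $\mathcal B_j=\{|v|\le101V,\ \|w-w_j^0\|\le50\ell\}$, which contains $\theta_j^0$. Assume that steps $0,\dots,k$ are quiet and that $\theta_j^i\in\mathcal B_j$ for all $j$ and $i\le k$. On $\mathcal B_j$, (10) gives
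$$\|\psi(w)-\bar\psi(w_j^0)\|\lesssim\epsilon,\qquad\|v\nabla\psi(w)\|\lesssim L^{-2},\qquad\|\nabla_{(v,w)}(vg)\|\lesssim\ell^2L^{-7}.$$
Since $mV\ell^2\asymp1$, we also have $|r_i|\lesssim1$.

*The residual.* Fix $i<k$. Let $J_j=(\psi,\ v\nabla\psi)$ be evaluated at $\theta_j^i$, and let $\bar J_j$ be its average along the segment to $\theta_j^{i+1}$. The last display and (11) give
$$\sum_j\bar J_jJ_j^\top=m\big(\Gamma+O(L^{-4})\big),\qquad\sum_j\|\bar J_j\|\lesssim m.$$
Consequently
$$q_{i+1}=Tq_i+E_i,\qquad\|E_i\|\lesssim mL^{-4}\|\alpha_i\|+m\eta\ell^2L^{-7}1_{i<K}.$$
Also $\|q_0-\bar q_0\|\lesssim\sqrt m\,L^{3/2}\le mVL^{-4}$. Unrolling the recursion and using (12),
$$\sum_{i\le k}\|\alpha_i-\bar\alpha_i\|\lesssim VL^{-4}+L^{-4}\sum_{i<k}\|\alpha_i\|.$$
Since $\sum_i\|\bar\alpha_i\|\lesssim V$, we can absorb the last sum and obtain
$$\sum_{i\le k}\|\alpha_i-\bar\alpha_i\|\lesssim VL^{-4}.\tag{13}$$

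*The output weights.* On $\mathcal B_j$,
$$|P_i(w)-S_j\dot A_i|\lesssim\sqrt L\,\|\alpha_i-\bar\alpha_i\|+\epsilon\dot A_i+\eta\ell^2L^{-11}1_{i<K}.$$
Summing over $i$ gives
$$|v_j^i-S_jA_i|\le VL^{-3}\qquad(i\le k+1).\tag{14}$$

*The hidden weights.* By (10),
$$\Big[P_i-\epsilon\dot A_i\sum_{a\le100}\chi(w[a]/\ell)\Big]\lesssim\nu_i:=\epsilon\|\alpha_i-\bar\alpha_i\|+\sqrt\ell\,\dot A_i+\eta\ell^2L^{-11}1_{i<K},$$
and $\sum_{i\le k}\nu_i\lesssim VL^{-10}$. Put $\beta_i=V\ell^{-2}(\nu_i+L^{-3}\epsilon\dot A_i)$, so that $\sum_{i\le k}\beta_i\lesssim1/L$.

Suppose that $w\in\mathcal D$ and $|v-S_jA_i|\le2VL^{-3}$. Then $v\epsilon\dot A_i/\ell^2=S_j\tau_i+O(\beta_i)$. Padding the last three coordinates with zeros, we get
$$\begin{aligned}\ell^{-1}v\nabla P_i(w)&=S_j\tau_i\big(\chi'(w[a]/\ell)\big)_{a\le100}+O(\beta_i),\\ v\nabla^2P_i(w)&=S_j\tau_i\operatorname{diag}\big(\chi''(w[a]/\ell)\big)_{a\le100}+O(\beta_i),\\ \|\nabla P_i(w)\|&\lesssim(\epsilon\dot A_i+\nu_i)/\ell\lesssim\beta_i.\end{aligned}\tag{15}$$
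The first line gives the recursion in (4). By (P), each of the first $100$ coordinates moves by at most $(4+o(1))\ell$ in total. The other three move by $o(\ell)$. Thus $\|w_j^{k+1}-w_j^0\|\le50\ell$. With (14), this shows that $\theta_j^{k+1}\in\mathcal B_j$ and closes the induction.

If all steps are quiet, (13) gives $\sum_k\|\alpha_k\|<\infty$. The trajectory then has finite length, and $q_k\to0$. ∎

## D Proof of Lemma 4

Fix $j,a,p$. Consider two initializations in $\mathcal R$ that both satisfy (5) and differ only in $w_j^0[a]$, by an amount $\Delta>0$. We show that
$$\Delta\lesssim\ell\,m^{-1.023}.\tag{16}$$
This suffices. By Fubini's theorem and the boundedness of the Gaussian density, each triple $(j,a,p)$ then has probability $O(\ell m^{-1.023})$. By (11), only $O(m\sqrt L/\ell)$ triples are possible.

Primes denote the second run. Since $\Delta\le\ell/20$, we have $|S_j-S_j'|\le\sqrt\ell$. Replace $\beta_i$ by $\beta_i+\beta_i'+\sqrt\ell\,\tau_i$, whose sum over $i<K$ is still $O(1/L)$. By (14), the estimates (15) hold for both $P_i$ and $P_i'$ along the segment from $\Theta_i$ to $\Theta_i'$, for all $i<K_1$.

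### D.1 Comparing the two networks

Put $D_i=\Theta_i-\Theta_i'$ and $R_i=y-\Phi(\Theta_i)$. Let $J,J'$ be the Jacobians of $\Phi$ at the two iterates, and let $\bar J$ be the average Jacobian along the segment. Then $R_i-R_i'=-\bar JD_i$, and $\|\bar J\|^2\lesssim m$ by (10) and (11). We have
$$D_{i+1}=(I-2\eta\bar J^\top\bar J)D_i+2\eta(J-\bar J)^\top R_i-2\eta(J'-\bar J)^\top R_i'.$$
The map $\Theta\mapsto2\eta\nabla\Phi(\Theta)^\top R_i$ is the gradient of $\sum_lv_lP_i(w_l)$. By (15), its Lipschitz constant on the segment is at most $\lambda_i=100\kappa\tau_i+C\beta_i$. The same holds for $R_i'$. Each of the last two terms therefore has norm at most $\lambda_i\|D_i\|/2$. Since $2\eta\|\bar J\|^2\le1$,
$$\|D_{i+1}\|^2\le(1+\lambda_i)^2\|D_i\|^2-2\eta\|R_i-R_i'\|^2.$$
Let $B_k=\prod_{i<k}(1+\lambda_i)$ and $u_i=\eta\|R_i-R_i'\|$. Telescoping and Cauchy–Schwarz give
$$\|D_k\|\le B_k\Delta,\qquad\sum_{i<K_1}u_i/B_{i+1}\le\sqrt{\eta K}\,\Delta.$$

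Let $\Pi_k=\prod_{i<k}(1+\kappa S_j\tau_i)$. We have $93\le S_j\le100$ and $\sum_{i<K}\tau_i^2=o(1)$. The definition of $K_1$ therefore gives
$$\Pi_{K_1}\gtrsim m^{1.023},\qquad B_k\lesssim m^{0.077}\,\Pi_k\quad(k\le K_1).$$
Since $V\sqrt{\eta K}=m^{-1/6+o(1)}$, it follows that
$$V\sum_{i<K_1}u_i/\Pi_{i+1}\le m^{-0.08}\Delta.\tag{17}$$

### D.2 Comparing the output weights

A superscript $(1)$ denotes block 1. If $\|w-w_l^0\|\lesssim\ell$, then (2) and (10) give $\phi(X^\top w)=(\bar\psi^{(1)}(w_l^0);0;0;0)+O(\ell)$. Put $z_k=\sum_{i<k}(\alpha_i-\alpha_i')^{(1)}$. Subtracting the two updates and using the last line of (15), we obtain for every neuron $l$
$$v_l^k-v_l'^k=\langle z_k,\bar\psi^{(1)}(w_l^0)\rangle+O\Big(\ell\sum_{i<k}u_i+\sum_{i<k}\beta_i\|w_l^i-w_l'^i\|\Big).\tag{18}$$
Take Euclidean norms over $l$. The Gram bound in (11) gives
$$\|z_k\|\lesssim m^{-1/2}B_k\Delta+\ell\sum_{i<k}u_i\lesssim m^{-0.08}\,\Pi_k\Delta,$$
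where we used (17) and $\ell\le V$.

Write $d_k=w_j^k-w_j'^k$ and $H=\max_{k\le K_1}\|d_k\|/\Pi_k\ge\Delta$. Applying (18) with $l=j$ now yields, uniformly in $k\le K_1$,
$$|v_j^k-v_j'^k|=o(H\Pi_k).$$

### D.3 Separation of the hidden weights

By (15),
$$d_{i+1}=(I+S_j\tau_iQ_i)d_i+O\Big(\beta_i\big(\|d_i\|+|v_j^i-v_j'^i|\big)+Vu_i\Big).$$
Here $Q_i$ is diagonal, and its nonzero entries are averages of $\chi''$ along the segment. Thus $\|Q_i\|\le\kappa$. By (5), its $a$-th entry equals $\kappa$ exactly.

Divide by $\Pi_{i+1}$. By (17) and the bound on the output weights, the error terms sum to $o(H)$. Taking norms gives $H\le\Delta+o(H)$, so $H\le2\Delta$. Taking the $a$-th coordinate gives
$$|d_{K_1}[a]|/\Pi_{K_1}\ge\Delta-o(H)\ge\Delta/2.$$
But $|d_{K_1}[a]|\le\ell/20$ by (5). This proves (16). ∎
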